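\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\done}{\hfill$\square$\bigskip}

\title{Generalization under Structure Regularization: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structure regularization trains a structured predictor on small pieces of the training samples. Sun's generalization bound for this method is proved by the standard stability argument, which first estimates the mean of the generalization gap and then invokes McDiarmid's inequality. We show that both stages can be replaced by one covariance estimate, taken over a single training sample while the others stay fixed. The resulting proof is short and self-contained, and it uses no concentration theorem, martingale or resampling. It recovers Sun's bound with its exact constants at every confidence level. It also replaces the coefficient of the deviation term by the geometric mean of that coefficient and the loss bound, which is never larger.
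\end{abstract}

\section{Introduction}

A structured predictor assigns $n$ interdependent tags to an input, as in part-of-speech tagging or word segmentation. Sun \cite{Sun} proposed to regularize such models by cutting every training sample into $\alpha$ mini-samples. The main theorem of that paper (Theorem 10, ``Generalization vs.\ structure regularization'') bounds the gap between the generalization risk and the empirical risk, both measured on uncut samples. In the bound, $\alpha$ multiplies the strength $\lambda$ of the usual $L_2$ penalty.

Sun's proof adapts the argument of Bousquet and Elisseeff \cite{BE}, which is still the simplest earlier route to this bound that we know. After showing that one sample has little influence on the predictor and on the gap, that argument has two further stages. The mean of the gap is bounded by exchanging a training sample with a fresh one. The deviation from the mean is bounded by McDiarmid's inequality \cite{McD}, whose usual proof builds a Doob martingale, bounds the conditional ranges of its increments, and applies Hoeffding's lemma to them in succession.

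These stages can be avoided. McDiarmid's inequality concerns arbitrary functions, so its proof has to construct a decomposition into centered terms. The gap comes with a decomposition of its own: it is an average whose $i$'th term is almost centered in the $i$'th sample. We estimate that term against an exponential weight, and the average of these estimates is a differential inequality for the moment generating function. This has several advantages: (1) The mean needs no separate treatment, so there is no fresh sample and no symmetry lemma. (2) There is no martingale and no induction over the samples. (3) The only probabilistic inequalities taken for granted are those of Cauchy--Schwarz and Markov. (4) The bound comes out sharper.

The closest earlier work is that of Feldman and Vondr\'ak \cite{FV18}. They use exponential weights to select one of many independent training sets, analyze the selection through differential privacy, and convert an expected maximum into a tail bound, following \cite{BNSSSU,SU}. The order of our sharper bound is due to them, and our weight plays the role of their selection rule. In \cite{FV19} they report other derivations of this order, including one by Weinberger and Rakhlin, which we have not seen, that bounds the moment generating function through a second moment estimate. Better orders were obtained in \cite{FV19,BKZ}, and the optimal order in \cite{NN1,NN2}. Those proofs are longer. The bounds stated in these five papers also do not contain Sun's, because their sampling terms have larger or unspecified constants.

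Our ingredients have other precedents as well. Bounding the derivative of a moment generating function one coordinate at a time is the idea of Chatterjee's method of exchangeable pairs \cite{Cha}. Leave-one-out centering is used in \cite{FV18,BKZ}. Differentiation along an exponential tilt comes from the textbook proof of Hoeffding's lemma \cite[Lemma 2.2]{BLM}, and the covariance bound in it is Gr\"uss's inequality. The stability step is the standard strong convexity argument \cite{BE}, \cite[Chapter 13]{SB}. Everything that we use from these sources is proved below.

This paper makes two contributions:
\begin{itemize}
\item For the proof, we combine these ingredients into a single calculation that does the work of both the expectation bound and McDiarmid's inequality, with no loss in the constants.
\item For the statement, the same calculation gives an explicit bound that is at least as strong as Sun's for all values of the parameters. The loss need not be differentiable.
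\end{itemize}

\section{Structure Regularization}

This section fixes the setting of \cite{Sun} and states the results. All proofs are collected in Section~\ref{sec:proofs}.

\subsection{Settings}

A sample $\pmb z=(\pmb x,\pmb y)$ of size $|\pmb z|$ has a feature vector $\pmb x_{(k)}\in\mathbb R^d$ and a tag $\pmb y_{(k)}$ at each position $k=1,\dots,|\pmb z|$. Every feature value has magnitude at most $v$. Hence
\begin{equation}\label{eq:norm}
\|\pmb x\|_2\le |\pmb z|\,v\sqrt d ,
\end{equation}
whether $\|\pmb x\|_2$ means $\|\sum_k\pmb x_{(k)}\|_2$, as in \cite{Sun}, or the Frobenius norm. The training set $S=(\pmb z_1,\dots,\pmb z_m)$ consists of independent draws from a distribution $D$ on samples of size $n$.

The predictors form a convex subset $\mathcal F$ of an inner product space, and $g\in\mathcal F$ gives position $k$ a real score $g(\pmb x,k)$. The point-wise and sample-wise losses are
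\[
\ell(g,\pmb z,k)=c\big(g(\pmb x,k),\pmb y_{(k)}\big),\qquad
\mathcal L(g,\pmb z)=\sum_{k=1}^{|\pmb z|}\ell(g,\pmb z,k).
\]
The cost $c$ is non-negative and $\tau$-Lipschitz in its first argument (``$\tau$-smooth'' in \cite{Sun}), and $\ell$ is convex in $g$. The generalization risk and the empirical risk are
\[
R(g)=\frac1n\,\E_{\pmb z\sim D}\,\mathcal L(g,\pmb z),\qquad
R_e(g)=\frac1{mn}\sum_{i=1}^m\mathcal L(g,\pmb z_i).
\]
As usual, all functions of the data are assumed to be measurable.

\subsection{The Regularized Objective}

Let $1\le\alpha\le n$. Each $\pmb z_i$ is cut into mini-samples $\pmb z_{(i,1)},\dots,\pmb z_{(i,\alpha)}$. As in the objective and the proofs of \cite{Sun}, these have size $n/\alpha$; unequal sizes are discussed after the proof of Lemma~\ref{lem:stab}. The cut of $\pmb z_i$ may depend on $i$, on $\pmb z_i$, and on a random seed independent of $S$. We fix the seed. Since the results hold for each seed, they also hold for a random one.

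\begin{definition}[Structure and weight regularization]
For $\lambda>0$, the trained predictor $f$ is the minimizer over $\mathcal F$ of
\[
R_{\alpha,\lambda}(g)=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^{\alpha}\mathcal L(g,\pmb z_{(i,j)})+\frac\lambda2\|g\|_2^2 .
\]
Deleting the $\alpha$ terms that come from $\pmb z_i$ gives an objective $R_{\alpha,\lambda}^{\setminus i}$, whose minimizer is $f^{\setminus i}$.
\end{definition}

Following \cite{Sun}, we assume that these minimizers exist and are \emph{$\rho$-admissible}: for all $S$ and $i$, and every position $k$ of a sample or mini-sample,
\begin{equation}\label{eq:adm}
|f(\pmb x,k)-f^{\setminus i}(\pmb x,k)|\le\rho\,\|f-f^{\setminus i}\|_2\,\|\pmb x\|_2 .
\end{equation}
The minimizers are unique by strict convexity. In particular, $f^{\setminus i}$ does not depend on $\pmb z_i$.

\subsection{Stability of the Trained Predictor}

The structure of the samples enters the analysis only through the quantity
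\[
\beta=\frac{d\tau^2\rho^2v^2n^2}{m\lambda\alpha}.
\]

\begin{lemma}[Loss stability vs.\ structure regularization]\label{lem:stab}
For all $S$ and $i$, every sample $\pmb z$ of size $n$, and every position $k$,
\[
|\ell(f,\pmb z,k)-\ell(f^{\setminus i},\pmb z,k)|\le\beta .
\]
\end{lemma}

\subsection{Bound on the Generalization Risk}

\begin{theorem}[Generalization risk vs.\ structure regularization]\label{thm:main}
In the setting above, suppose that $\ell(f,\pmb z,k)\le\gamma$ for all $S$, all samples $\pmb z$ of size $n$, and all $k$. Put $\Gamma=(4m-2)\beta+\gamma$. For each $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$,
\begin{equation}\label{eq:new}
R(f)\le R_e(f)+2\beta+\sqrt{\gamma\Gamma}\,\sqrt{\frac{\ln\delta^{-1}}{2m}} .
\end{equation}
Since $\gamma\le\Gamma$, on the same event
\begin{equation}\label{eq:sun}
R(f)\le R_e(f)+\frac{2d\tau^2\rho^2v^2n^2}{m\lambda\alpha}
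+\Big(\frac{(4m-2)d\tau^2\rho^2v^2n^2}{m\lambda\alpha}+\gamma\Big)\sqrt{\frac{\ln\delta^{-1}}{2m}} .
\end{equation}
\end{theorem}

Inequality (\ref{eq:sun}) is exactly the main theorem of \cite{Sun}. Its coefficient $\Gamma$ grows quadratically with the structure complexity $n$. The coefficient in (\ref{eq:new}) grows only linearly when the other parameters are fixed, because
\[
\sqrt{\gamma\Gamma}\le\gamma+2\tau\rho v\,n\sqrt{\frac{\gamma d}{\lambda\alpha}} .
\]

\section{Proofs}\label{sec:proofs}

Our one probabilistic tool says how far an exponential weight can move a mean.

\begin{lemma}[Exponential weighting]\label{lem:tilt}
Let $h$ and $u$ be random variables with values in intervals of finite lengths $a$ and $b$. For all $t\ge0$,
\[
\E\big[(\E h-h)\,e^{tu}\big]\le\frac{tab}4\,\E e^{tu}.
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $\mu(s)=\E[he^{su}]/\E e^{su}$. By the quotient rule, $\mu'(s)$ is the covariance of $h$ and $u$ under the probability density $e^{su}/\E e^{su}$. These variables stay within $a/2$ and $b/2$ of the midpoints of their intervals, so their standard deviations under any density are at most $a/2$ and $b/2$. Cauchy--Schwarz gives $|\mu'(s)|\le ab/4$. Thus $\mu(0)-\mu(t)\le tab/4$, and multiplying by $\E e^{tu}$ gives the claim.
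\done

\subsection{Proofs of the Stated Results}

\noindent\textbf{Proof of Lemma \ref{lem:stab}}

Put $r=\|f-f^{\setminus i}\|_2$ and $K=\tau\rho v\sqrt d$. By (\ref{eq:norm}), (\ref{eq:adm}) and the Lipschitz property of $c$, every sample or mini-sample $\pmb z$ satisfies
\begin{equation}\label{eq:lip}
|\ell(f,\pmb z,k)-\ell(f^{\setminus i},\pmb z,k)|\le K|\pmb z|\,r .
\end{equation}
Write $J=R_{\alpha,\lambda}$ and $J_i=R_{\alpha,\lambda}^{\setminus i}$. Each is a convex function plus $\frac\lambda2\|\cdot\|_2^2$, so for $0<s<1$,
\[
J(f)\le J\big((1-s)f+sf^{\setminus i}\big)\le(1-s)J(f)+sJ(f^{\setminus i})-\tfrac\lambda2s(1-s)r^2 .
\]
Subtracting $J(f)$, dividing by $s$ and letting $s\to0$ gives $\frac\lambda2r^2\le J(f^{\setminus i})-J(f)$. In the same way, $\frac\lambda2r^2\le J_i(f)-J_i(f^{\setminus i})$. Now $J-J_i$ consists of $n$ point-wise losses on mini-samples of size $n/\alpha$, each with weight $1/(mn)$. Adding the two inequalities and using (\ref{eq:lip}), we get
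\[
\lambda r^2\le(J-J_i)(f^{\setminus i})-(J-J_i)(f)\le\frac{Kn}{m\alpha}\,r .
\]
Hence $r\le Kn/(m\lambda\alpha)$, and for $|\pmb z|=n$ the right side of (\ref{eq:lip}) is at most $K^2n^2/(m\lambda\alpha)=\beta$.
\done

If the mini-samples have unequal sizes $n_j$, the factor $n/\alpha$ in the last display becomes $\sum_jn_j^2/n$. The lemma and the theorem therefore hold for any real $\alpha$ such that all cuts satisfy $\sum_jn_j^2\le n^2/\alpha$.

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}}

We may assume $\gamma>0$, since otherwise both risks vanish. Let $L_S(\pmb z)=\mathcal L(f,\pmb z)/n\in[0,\gamma]$. The gap is
\begin{equation}\label{eq:gap}
\Phi=R(f)-R_e(f)=\frac1m\sum_{i=1}^m\big(R(f)-L_S(\pmb z_i)\big).
\end{equation}

Fix all training samples except $\pmb z_i$, and let $\E_i$ denote expectation over $\pmb z_i$. The function
\[
h(\pmb z)=\min\{\gamma,\ \mathcal L(f^{\setminus i},\pmb z)/n\}
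\]
is then fixed, with values in $[0,\gamma]$. Lemma~\ref{lem:stab} gives $|L_S-h|\le\beta$ everywhere, since truncation at $\gamma$ cannot increase the distance to $L_S$. So, as $\pmb z_i$ varies, $R(f)$ stays within $\beta$ of the constant $\E_ih(\pmb z_i)$, and each $L_S(\pmb z_j)$ with $j\ne i$ stays within $\beta$ of the constant $h(\pmb z_j)$. The remaining term $L_S(\pmb z_i)$ lies in $[0,\gamma]$. Therefore $\Phi$ stays in an interval of length
\[
2\beta+\frac{2(m-1)\beta+\gamma}{m}=\frac\Gamma m .
\]
Using $|L_S-h|\le\beta$ once more, and then Lemma~\ref{lem:tilt} with $u=\Phi$, we obtain for $t\ge0$
\begin{equation}\label{eq:key}
\E_i\big[(R(f)-L_S(\pmb z_i))\,e^{t\Phi}\big]
\le\E_i\big[(2\beta+\E_ih(\pmb z_i)-h(\pmb z_i))\,e^{t\Phi}\big]
\le\Big(2\beta+\frac{t\gamma\Gamma}{4m}\Big)\E_ie^{t\Phi}.
\end{equation}

Take the expectation of (\ref{eq:key}) over the other samples and average over $i$. By (\ref{eq:gap}), the left side becomes $\E[\Phi e^{t\Phi}]$. As $\Phi$ is bounded, this is the derivative of $M(t)=\E e^{t\Phi}$. Since $M(0)=1$,
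\[
\frac{M'(t)}{M(t)}\le2\beta+\frac{t\gamma\Gamma}{4m},
\qquad\text{and so}\qquad
\ln M(t)\le2\beta t+\frac{t^2\gamma\Gamma}{8m}.
\]
For $\epsilon>0$, Markov's inequality with $t=4m\epsilon/(\gamma\Gamma)$ yields
\[
\mathbb P(\Phi>2\beta+\epsilon)\le e^{-t(2\beta+\epsilon)}M(t)\le\exp\Big(-\frac{2m\epsilon^2}{\gamma\Gamma}\Big).
\]
The right side equals $\delta$ when $\epsilon=\sqrt{\gamma\Gamma\ln\delta^{-1}/(2m)}$. This proves (\ref{eq:new}), and with it (\ref{eq:sun}).
\done

\section{Conclusions}

We proved the generalization bound for structure regularization from strong convexity, a covariance estimate and Markov's inequality. The simplification comes from using the fact that the gap is an average over the training samples. Because of it, the single inequality (\ref{eq:key}) supplies both the bias term and the deviation term, and the expectation bound and the martingale argument of the standard proof are not needed. The proof of Theorem~\ref{thm:main} uses the training objective only through Lemma~\ref{lem:stab}, so (\ref{eq:new}) holds for any learning algorithm with losses in $[0,\gamma]$ and uniform leave-one-out stability $\beta$.

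\end{document}
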